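# How Few Steps Can Sig-DEG Take? Sharp Total Variation Rates for Least-Squares Distillation on Regular Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sig-DEG (Ge et al., 2025) distils a diffusion SDE by regressing each coarse step on the partial signature of the driving Brownian motion. We determine the worst-case sampling error of the exact minimiser of this regression loss. The teacher is a variance-preserving model with exact score and a fixed early-stopping time, and the data are arbitrary in the ball of radius $\sqrt d$ in $\mathbb R^d$. On a mesh of $N$ steps of length $O(1/N)$, the student is within $O((d/N)^3)$ of the teacher in total variation. For all large $d$ and $N$, we construct data on which the error is at least a constant times $\min\{1,d/N\}^3$ on every such mesh, and tends to one as $d/N\to\infty$. The lower bound persists when the partial signature of each coordinate is extended by any fixed feature that does not determine its path, such as its signature to any fixed depth. With Brownian increments alone, the sharp exponent is $2$. In this setting, partial signatures therefore improve the dependence of the step count on accuracy, but leave it linear in the dimension.

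## 1 Introduction

Diffusion models (Song et al., 2021) generate samples by solving a reverse-time stochastic differential equation (SDE), usually with many small steps. Distillation aims to replace these with a few learned steps. Ge et al. (2025) propose Sig-DEG, a student that receives the current state and the *partial signature* of the teacher's Brownian motion, namely its increment and its time integral over a step. The student is trained to predict the teacher's next state under a mean-squared-error loss.

The supporting theory is pathwise. Partial signatures allow strong order $3/2$, and the model class is universal as the mesh is refined. These results do not track the dimension, and their constants come from Grönwall's inequality. They also do not describe the student that the loss selects. That student is a conditional expectation, so at every step it discards the randomness that its features do not explain. This raises a basic question. If training is perfect, how many steps does the student need to generate the right distribution?

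We answer this question up to constant factors for meshes whose steps are $O(1/N)$. Throughout, the teacher is the exact reverse SDE of a variance-preserving model, started from its exact noised marginal and stopped at a fixed noise level. The data lie in the ball of radius $\sqrt d$, as images in $[-1,1]^d$ do.

**Contributions.**

1. We prove that the least-squares student has total variation error at most $C(d\Delta)^3$ on every mesh of size $\Delta$. The bound assumes no smoothness of the data and has no logarithmic or exponential factor in $d$ (Theorem 4).
2. We prove a matching lower bound for large $d$ and $N$ and $\Delta=O(1/N)$, even when the mesh is chosen with knowledge of the data. The error tends to one when $N=o(d)$ (Theorem 5).
3. We show that the lower bound survives any fixed coordinatewise enrichment of the partial signature that does not determine the path.
4. We obtain both bounds with exponent $2$ for the increment-only student. For small $\varepsilon$, the time integral thus reduces the worst-case number of steps from order $d\varepsilon^{-1/2}$ to order $d\varepsilon^{-1/3}$.

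## 2 Related Work

### 2.1 Diffusion Distillation and Sampling Complexity

Itô maps (Pan et al., 2026) and strong stochastic flow maps (McCallum et al., 2026) also condition a student on Brownian features, using Karhunen–Loève, Haar or Legendre coefficients. Our lower bound covers these features when they are added to the partial signature. It does not cover the self-distillation objectives of those papers.

For samplers that query the score, Benton et al. (2024) prove a nearly linear bound in $d$. Li and Yan (2025) show that DDPM reaches total variation error $\varepsilon$ in $\tilde O(d/\varepsilon)$ steps. Xun and Price (2026) prove an $\tilde\Omega(\sqrt d)$ query lower bound using random codebooks. Chen et al. (2026) and Wang and Zhang (2026) attain $\tilde O(\sqrt d)$ queries with accurate scores and state-dependent steps, and show that up to order $d$ queries are needed to tolerate larger score errors.

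These lower bounds hide information in the score error, so they do not apply to a student that knows the teacher exactly. We take two ideas from this literature. The first is to control discretisation by the integrated squared Frobenius norm of the posterior covariance (Benton et al., 2024; Chen et al., 2026). The second is to mix a product law with codebooks of all sizes at once (Chen et al., 2026; Wang and Zhang, 2026). Our hard instance is a version of that mixture. The calculation of the regression bias on it is new.

### 2.2 High-Order Approximation of SDEs

Conditional expectations given Brownian data have served as optimal strong approximations since Clark and Cameron (1980). Foster et al. (2020) study conditioning on increments and time integrals. These two features are also known to support explicit schemes of weak order three for additive noise (Kloeden and Platen, 1992).

Our error expansion follows the telescoping method of Talay and Tubaro (1990). We pass to total variation by Gaussian integration by parts, as in Bally and Talay (1996) and Bally and Rey (2016). That theory treats a fixed equation in a fixed dimension. In contrast, we need estimates that are uniform over all bounded data laws, together with a leading term of definite sign.

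## 3 Preliminaries

### 3.1 Diffusion Model

Fix a smooth schedule $\beta:[0,1]\to(0,\infty)$ and a stopping time $\tau_*\in(0,1)$. Let $X_0\sim\mu$ and $\alpha_\tau=\exp(-\frac12\int_0^\tau\beta)$. Let $\mu_\tau$ be the density of $\alpha_\tau X_0+\sqrt{1-\alpha_\tau^2}\,Z$, where $Z$ is an independent standard Gaussian vector. In the reversed clock $u=1-\tau$, the teacher is

$$
dV_u=\beta(\tau)\big[\tfrac12V_u+\nabla\log\mu_\tau(V_u)\big]du+\sqrt{\beta(\tau)}\,dW_u,\qquad V_0\sim\mu_1 .
$$

A coarse partition $D_c=\{0=u_0<\dots<u_N=1-\tau_*\}$ has steps $\Delta_k=u_{k+1}-u_k$ and mesh size $\Delta=\max_k\Delta_k$. We call it *$\Lambda$-regular* if $\Delta\le\Lambda/N$. Equally spaced partitions are $1$-regular. The longest step of the adaptive mesh in Ge et al. (2025) is about twice the average.

### 3.2 Brownian Features

Let $w$ be a scalar Brownian motion on $[0,1]$, with bridge $w^\circ_v=w_v-vw_1$.

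**Definition 1 (Features).** A *feature* is a map $\xi(w)=(w_1,\zeta(w^\circ))$, where $\zeta$ is Borel with values in a Euclidean space.

- It has *type $r=2$* if $\zeta$ is constant.
- It has *type $r=3$* if $\int_0^1w^\circ_v\,dv$ is a function of $\zeta(w^\circ)$.
- It is *incomplete* if $w$ is not almost surely a function of $\xi(w)$.

On step $k$, we apply $\xi$ to each coordinate of $v\mapsto\Delta_k^{-1/2}(W_{u_k+v\Delta_k}-W_{u_k})$ and call the result $\xi_k$.

**Example 2.** The partial signature is equivalent to the choice $\zeta=\int_0^1w^\circ_v\,dv$. One may append finitely many Wiener integrals. One may also use the signature of $(v,w_v)$ to any fixed depth of at least two, because, given $w_1$, this path is an invertible linear image of $(v,w^\circ_v)$.

All these features are incomplete. If $\xi$ has $n$ components, freeze all but $n+1$ Karhunen–Loève coefficients of $w$. Then $\xi$ becomes a polynomial map $\mathbb R^{n+1}\to\mathbb R^n$. By the constant rank theorem and Fubini's theorem, such a map is not injective on any set of full measure.

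### 3.3 The Least-Squares Student

**Definition 3.** The *least-squares student* is the chain

$$
\hat V_0=V_0,\qquad \hat V_{k+1}=G_k(\hat V_k,\xi_k),\qquad G_k(x,\xi_k)=\mathbb E[V_{u_{k+1}}\mid V_{u_k}=x,\ \xi_k].
$$

Its sampling error is $\mathcal E(\mu,D_c)=\mathrm{TV}(\operatorname{Law}\hat V_N,\operatorname{Law}V_{u_N})$.

The map $G_k$ minimises $\mathbb E|V_{u_{k+1}}-G(V_{u_k},\xi_k)|^2$ over all measurable $G$. It is therefore the target of Algorithm 1 of Ge et al. (2025) with an exact teacher, unlimited data and unlimited capacity. Step-dependent loss weights do not change it.

## 4 Sharp Rates for Least-Squares Distillation

### 4.1 Upper Bound

**Theorem 4.** There is a constant $C$, depending only on $\beta$ and $\tau_*$, with the following property. For every $d$, every law $\mu$ on $\{x\in\mathbb R^d:|x|\le\sqrt d\}$, every feature of type $r\in\{2,3\}$ and every partition,

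$$
\mathcal E(\mu,D_c)\le C\,(d\Delta)^r .
$$

The proof is in Appendices A and B. The regression residual has conditional mean zero, so it affects the law only through its square. This doubles the strong orders $1$ and $3/2$ to $2$ and $3$. The residual is controlled by the posterior covariance, whose squared norm is summable along the student's own trajectory. No global Grönwall estimate is needed.

### 4.2 Lower Bound

**Theorem 5.** Fix $\beta$, $\tau_*$, $\Lambda\ge1$ and an incomplete feature of type $r\in\{2,3\}$. There are constants $c>0$ and $n_0$ such that the following holds for all $d,N\ge n_0$. Some law $\mu$ on $\{-1,1\}^d$ satisfies, for every $\Lambda$-regular partition with $N$ steps,

$$
\mathcal E(\mu,D_c)\ge c\min\{1,d/N\}^r
\qquad\text{and}\qquad
\mathcal E(\mu,D_c)\ge1-2e^{-cd/N}.
$$

The proof is in Appendix C. The basic law mixes the uniform distribution on the cube with a random codebook whose $i$-th word has weight proportional to $1/i$. Informally, the teacher commits to a word during a window of length about $1/d$, and these weights spread the windows over the whole time interval. The student's missing variance makes commitment less likely, so the student gives too little weight to the codebook.

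**Corollary 6.** Fix an incomplete feature of type $r$. For $d,N\ge n_0$ and $N$ equally spaced steps,

$$
\sup_\mu\mathcal E(\mu,D_c)\asymp\min\{1,d/N\}^r,
$$

where $\mu$ ranges over laws on the ball of radius $\sqrt d$. Among $N\ge n_0$, the least number of steps that guarantees a sufficiently small error $\varepsilon$ is of order $d\varepsilon^{-1/r}$.

**Remark 7.** The obstruction comes from the loss. A measurable function of the Brownian increment alone can reproduce the teacher's transition law exactly, but least squares does not select it. This is consistent with the gain that Ge et al. (2025) report from adding a distributional loss on CIFAR-10. In the worst case, the least-squares student on a regular mesh needs order $d$ evaluations, whereas the adaptive training-free samplers of Section 2.1 need $\tilde O(\sqrt d)$.

## 5 Conclusion

For bounded data, an exact early-stopped teacher and regular meshes, perfectly trained Sig-DEG has worst-case total variation error of order $\min\{1,d/N\}^3$ for large $d$ and $N$. The time integral in the partial signature gains one order of accuracy. No fixed incomplete coordinatewise feature gains another, and none removes the linear dependence on dimension.

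**Limitations & Future Work.** The constants depend on the schedule and the stopping time. The lower bound is a worst-case statement and does not preclude few-step generation on structured data. It does not cover highly irregular or state-dependent meshes, or features that mix coordinates, such as Lévy areas. We have analysed the local regression loss, and the corresponding rates for the global loss and for progressive distillation remain open.

## Appendix A. One-Step Estimates

We write $|\cdot|$ for the Hilbert–Schmidt norm of a tensor and $\|\cdot\|_{\rm op}$ for the operator norm. For a random tensor, $F=O(x)$ means $\|F\|_{L^q}\le C_qx$ for every finite $q$. In Appendices A and B, constants depend only on $\beta$, $\tau_*$ and the moment order.

### A.1 Stochastic Localisation Coordinates

Set

$$
X=\frac{X_0}{\sqrt d},\qquad t=t(u)=\frac{d\,\alpha_\tau^2}{1-\alpha_\tau^2},\qquad Y_t=\frac{\sqrt d\,\alpha_\tau}{1-\alpha_\tau^2}V_u ,
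$$

so that $|X|\le1$. Let $\pi_{t,y}(dx)\propto e^{\langle x,y\rangle-t|x|^2/2}\,\mathbb P(X\in dx)$. Write $m$ for its mean and $M_j$ for its $j$-th central moment tensor. Put $A=M_2=\nabla m$ and $T=M_3=\nabla^2m$. Tweedie's and Itô's formulas give

$$
dY_t=m(t,Y_t)\,dt+dB_t,\qquad dB_{t(u)}=\sqrt{t'(u)}\,dW_u .
$$

We use two standard facts about this equation (Eldan, 2013; El Alaoui and Montanari, 2022). For a solution started at $(t,y)$, a subscript $s$ denotes evaluation after elapsed time $s$.

**(S1)** $Y_t$ has the law of $tX+\sqrt tZ$. Given $Y_t=y$, the state after time $s$ has the law of $y+sX'+\sqrt sZ$, with $X'\sim\pi_{t,y}$ independent of $Z$.

**(S2)** The density $L_s=d\pi_s/d\pi_{t,y}$ satisfies $dL_s(x)=L_s(x)\langle x-m_s,dB_s\rangle$. Moreover, $dm_s=A_s\,dB_s$ and $dA_s=T_s[dB_s]-A_s^2\,ds$.

Since $|x-m_s|\le2$, (S2) gives, uniformly in $|x|\le 1$,

$$
L_s(x)-1=O(\sqrt s),\qquad s\le1. \tag{1}
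$$

The change of state is linear, so it commutes with the conditional expectation that defines the student. Write $t_k=t(u_k)$, $h_k=t_{k+1}-t_k$ and $\eta=\max_kh_k$. Let $\hat Y_k$ be the student in these coordinates. Since $t(u)/d$ is a fixed smooth function with positive derivative,

$$
h_k\asymp d\Delta_k,\qquad t_0\asymp d,\qquad t_N-t_0\asymp d .
$$

We assume from now on that $\eta$ is below a small constant. Otherwise Theorem 4 is trivial.

Fix a step, write $h=h_k$, and shift time so that the step starts at $0$ with $B_0=0$. If $w$ is the rescaled $d$-dimensional path of Section 3.2, then

$$
B_{h\varphi(v)}=\sqrt h\int_0^v\sqrt{\varphi'}\,dw,\qquad \varphi(v)=\frac{t(u_k+v\Delta_k)-t_k}{h}. \tag{2}
$$

Here $\sqrt{\varphi'}=1+O(\Delta_k)$, and $\sqrt{\varphi'}$ is within $O(\Delta_k^2)$ of an affine function. We write $F^\perp=F-\mathbb E[F\mid\xi_k]$, so that $\|F^\perp\|_{L^q}\le2\|F\|_{L^q}$. Finally, set

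$$
a=|A|,\qquad \bar a^2=a^2+1/d .
$$

### A.2 The Regression Residual

The first lemma shows that $a$ controls all the coefficients of the local expansion.

**Lemma 8.** We have $a\le1$ and $|\nabla^jm|\le Ca$ for $j=1,2,3$. For $s\le1$, we have $a_s=O(a)$, and each of $m_s-m$, $A_s-A$ and $T_s-T$ is $O(\sqrt s\,a)$.

*Proof.* First, $a\le\operatorname{tr}A\le1$. With $\tilde x=x-m$ and $j\ge2$,

$$
|M_j|^2=\iint\langle\tilde x,\tilde x'\rangle^j\,d\pi\,d\pi\le4^{j-2}a^2 .
$$

The tensor $\nabla^3m$ is $M_4$ minus three permutations of $A\otimes A$. This proves the first claim.

Let $\tilde M_{j}=\int\tilde x^{\otimes j}L_s\,d\pi$. Then

$$
|\tilde M_j-M_j|^2=\iint(L_s(x)-1)(L_s(x')-1)\langle\tilde x,\tilde x'\rangle^j\,d\pi\,d\pi .
$$

By (1) and Minkowski's inequality, $\tilde M_j-M_j=O(\sqrt s\,a)$ for $j=2,3$. Since $0\preceq A_s\preceq\tilde M_2$, we get $a_s=O(a)$. The Burkholder–Davis–Gundy (BDG) inequality then gives $z:=m_s-m=O(\sqrt s\,a)$. The remaining bounds follow from

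$$
A_s=\tilde M_2-z^{\otimes2},\qquad T_s=\tilde M_3-3\operatorname{Sym}(\tilde M_2\otimes z)+2z^{\otimes3}.\qquad\square
$$

Start a step at $y$, let $Y_h$ be its endpoint, and let $R=Y_h^\perp$. With $H=\int_0^hB_s\,ds$ and $Q=\int_0^hB_s\otimes B_s\,ds$, define

$$
R^\circ=(B_h+AH)^\perp\quad(r=2),\qquad R^\circ=\tfrac12T[Q]^\perp\quad(r=3).
$$

**Lemma 9.** Both $R$ and $R^\circ$ are $O(h^{(r+1)/2}\bar a)$. Moreover, $R-R^\circ=O(h^{(r+2)/2}\bar a)$ and $\nabla_yR^\circ=O(h^{(r+1)/2})$.

*Proof.* By (S2), $Y_h=y+hm+B_h+\int_0^h(h-s)A_s\,dB_s$. By (S2), Lemma 8 and BDG, $A_s=A+T[B_s]+O(sa)$. Hence

$$
Y_h=y+hm+B_h+AH+\tfrac12T[Q-\mathbb EQ]+O(h^{5/2}a).
$$

For a deterministic tensor $S$, Gaussian moment bounds give $S[H]=O(h^{3/2}|S|)$ and $S[Q-\mathbb EQ]=O(h^2|S|)$.

The features determine $\int g\,dw$ for constant $g$ when $r=2$, and for affine $g$ when $r=3$. By (2) and $\Delta_k\le Ch/d$,

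$$
B_h^\perp=O\big(\sqrt{dh}\,\Delta_k^{r-1}\big)=O\big(h^{r-1/2}d^{-1/2}\big).
$$

Also $H=h^{3/2}\int_0^1(1-\varphi)\sqrt{\varphi'}\,dw$, and the integrand is $1-v+O(\Delta_k)$. For $r=3$, this gives $(AH)^\perp=O(h^{5/2}a)$. The claims on $R$ and $R^\circ$ follow.

Finally, $\nabla_yR^\circ$ equals $T[H]^\perp$ for $r=2$ and $\frac12\nabla^3m[Q]^\perp$ for $r=3$, so Lemma 8 gives the last claim. $\square$

### A.3 Comparison of Transition Kernels

Let $K_k$ and $\hat K_k$ be the transition operators of the teacher and the student. Put $\Psi_\lambda=Y_h-(1-\lambda)R$. Since $\Psi_0$ is a function of $\xi_k$ and $\mathbb E[R\mid\xi_k]=0$, Taylor's formula gives

$$
(K_k-\hat K_k)f(y)=\int_0^1(1-\lambda)\,\mathbb E\,\nabla^2f(\Psi_\lambda)[R,R]\,d\lambda. \tag{3}
$$

**Lemma 10.** For every starting point $y$:

(a) $|(K_k-\hat K_k)f(y)|\le Ch^{r+1}\bar a^2\sup\|\nabla^2f\|_{\rm op}$ for $f\in C^2$.

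(b) $|(K_k-\hat K_k)f(y)|\le Ch^{r}\bar a^2\sup|f|$ for bounded measurable $f$.

*Proof.* Part (a) follows from (3) and Lemma 9. For (b), it suffices to treat smooth compactly supported $f$. We integrate by parts twice in $Z=w_1$, which is independent of the bridge $w^\circ$. In this proof, derivatives of random variables are taken in $Z$.

By (2), $B_s=e(s)Z+B^\circ_s$, where $B^\circ$ depends only on $w^\circ$. Here $0\le e(s)\le\sqrt h$ and $\vartheta:=e(h)\ge\sqrt h/2$. Write

$$
Y_h=\vartheta(Z+F),\qquad F=\vartheta^{-1}\Big(y+B_h^\circ+\int_0^hm_s\,ds\Big).
$$

We have $\nabla Y_s=e(s)I+\int_0^sA_v\nabla Y_v\,dv$. Differentiating twice more, and applying Lemma 8 and Grönwall's inequality on $[0,h]$, gives

$$
\|\nabla Y_s-e(s)I\|_{\rm op}\le Ch^{3/2},\qquad |\nabla^jY_s|\le Ch^{j/2}\int_0^ha_v\,dv\quad(j=2,3).
$$

Thus $|\nabla^jF|\le Ch$ pointwise for $j=1,2,3$. By Lemma 8, we also have

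$$
\nabla F-\vartheta^{-1}A\int_0^he(s)\,ds=O(h^{3/2}a),\qquad \nabla^2F=O(h^{3/2}a).
$$

Conditioning on $\xi_k$ averages only over $w^\circ$, so it commutes with $\nabla$. Therefore $D=F^\perp=R/\vartheta$ satisfies

$$
|D|+|\nabla D|+|\nabla^2D|=O(h^{r/2}\bar a). \tag{4}
$$

Let $\Phi=\Psi_\lambda/\vartheta=Z+\lambda F+(1-\lambda)\mathbb E[F\mid\xi_k]$. By the pointwise bounds, $\Xi=(\nabla\Phi)^{-1}$ exists, with $\|\Xi\|_{\rm op}\le2$ and $|\nabla\Xi|+|\nabla^2\Xi|\le C$.

Freeze $w^\circ$. Let $\|\cdot\|_{j,q}$ be the Gaussian Sobolev norm in $Z$, and let $\nabla^*U=\langle Z,U\rangle-\operatorname{div}U$. Multiplication by $\Xi$ is bounded in $\|\cdot\|_{j,q}$ for $j\le2$. Meyer's inequality (Nualart, 2006, Proposition 1.5.7) states that

$$
\|\nabla^*U\|_{j-1,q}\le C_{j,q}\|U\|_{j,q}\qquad(j\ge1,\ 1<q<\infty),
$$

with constants independent of $d$.

For smooth $g$, integration by parts gives $\mathbb E_Z\langle\nabla g(\Phi),U\rangle=\mathbb E_Z[g(\Phi)\nabla^*(\Xi U)]$. Take $g=f(\vartheta\,\cdot)$ and apply this identity first to each $\partial_ig$ and then to $g$:

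$$
\mathbb E_Z\nabla^2g(\Phi)[D,D]=\mathbb E_Z[g(\Phi)\nabla^*(\Xi U_1)],\qquad U_1=\nabla^*(\Xi D)\,D-(\nabla D)\,\Xi D .
$$

By Meyer's and Hölder's inequalities, $\|\nabla^*(\Xi U_1)\|_{0,2}\le C\|U_1\|_{1,2}\le C\|D\|_{2,4}^2$. Averaging over $w^\circ$ and using (3) and (4) proves (b). $\square$

The next lemma lets us sum these errors over a time interval of length of order $d$.

**Lemma 11.** For either the teacher or the student, started at any point and at any step $j$,

$$
\sum_{k\ge j}h_k\,\mathbb E\bar a_k^2\le C,
$$

where $\bar a_k$ is evaluated at the state of the chain at time $t_k$.

*Proof.* Let $\psi_k=|m(t_k,\cdot)|^2\in[0,1]$. By (S2) and Lemma 8, for small $\eta$,

$$
K_k\psi_{k+1}-\psi_k=\int_0^{h_k}\mathbb E|A_s|^2ds\ge\tfrac12h_ka^2 .
$$

The Hessian $\nabla^2\psi_{k+1}=2A^2+2T[m]$ is bounded. By Lemma 10(a), replacing $K_k$ with $\hat K_k$ costs at most $Ch_k^{r+1}\bar a^2$. For either chain, the expected increase of $\psi$ is therefore at least $\frac14h_k\bar a^2-h_k/(2d)$. Sum over $k$ and use $t_N-t_0\le Cd$. $\square$

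## Appendix B. Proof of Theorem 4

Fix $f$ with $|f|\le1$. Let $f_k=K_k\cdots K_{N-1}f$, with $f_N=f$, and let $g_k=(K_k-\hat K_k)f_{k+1}$. Telescoping gives

$$
\mathbb Ef(Y_{t_N})-\mathbb Ef(\hat Y_N)=\sum_k\mathbb Eg_k(\hat Y_k). \tag{5}
$$

The same identity holds with any final step. With Lemmas 10(b) and 11, it gives the preliminary bound

$$
\mathrm{TV}(\operatorname{Law}Y_{t_k},\operatorname{Law}\hat Y_k)\le C\eta^{r-1}\quad\text{for all }k. \tag{6}
$$

Let $s_k=t_N-t_{k+1}$. By (S1),

$$
f_{k+1}(y)=\int\mathbb Ef(y+s_kx+\sqrt{s_k}Z)\,\pi_{t_{k+1},y}(dx).
$$

The first two derivatives of the density of $\pi_{t,y}$, in unit directions of $y$, are bounded by $C$ times that density. Hence

$$
|\nabla f_{k+1}|\le C(1+s_k^{-1/2}),\qquad\|\nabla^2f_{k+1}\|_{\rm op}\le C(1+s_k^{-1}).
$$

We split the sum (5) into three parts.

*Steps with $s_k\ge1$.* Lemmas 10(a) and 11 bound their contribution by $C\eta^r$.

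*Steps with $s_k<\eta$.* Their total length is at most $2\eta$, so Lemma 10(b) bounds their contribution by $C\eta^r$.

*Steps with $\eta\le s_k<1$.* Here $\sum h_k/s_k\le C\log(1/\eta)$ and $\sum h_k/\sqrt{s_k}\le C$. Lemma 10(a) gives $\sum\sup|g_k|\le C\eta^r\log(1/\eta)$. By (6), replacing $\hat Y_k$ with $Y_{t_k}$ in these terms costs at most $C\eta^{2r-1}\log(1/\eta)\le C\eta^r$.

Now regard $\Psi_\lambda$ as a function of the starting point $y$. Since $\|A\|_{\rm op}\le1$ everywhere, we have $\|\nabla_y\Psi_\lambda-I\|_{\rm op}\le Ch_k$. Together with Lemma 9, this gives

$$
\mathbb E\nabla^2f_{k+1}(\Psi_\lambda)[R,R]=\sum_i\mathbb E\big\langle\nabla_y\big(\partial_if_{k+1}(\Psi_\lambda)\big),R_i^\circ R^\circ\big\rangle+O\big(h_k^{r+3/2}/s_k\big).
$$

By (S1), we may take $y=t_kX+\sqrt{t_k}Z'$, independent of the noise in the step. Integrate by parts in the Gaussian vector $Z'$. Since $t_k\ge c$, the sum on the right is at most

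$$
C\sup|\nabla f_{k+1}|\ \mathbb E\big(|R^\circ|^2+|\nabla_yR^\circ|^2\big)\le Ch_k^{r+1}s_k^{-1/2}
$$

in absolute value. By (3), these steps contribute at most $C\eta^r+C\eta^{r+1/2}\log(1/\eta)\le C\eta^r$.

Adding the three parts and using $\eta\le Cd\Delta$ proves the theorem. $\square$

## Appendix C. Proof of Theorem 5

Constants may now also depend on the feature and on $\Lambda$. We first express the student's bias as an expectation under the teacher, and then construct data for which this expectation is positive.

### C.1 The Bias of a Mixture Weight

Let $X_0\in\{-1,1\}^d$ carry a label $\chi\in\{0,1\}$, and let $\pi_{t,y}$ denote their joint posterior. Let $p(t,y)$ be the posterior mean of $\chi$. Then

$$
\nabla^2p=\mathbb E_\pi[(\chi-p)(X-m)^{\otimes2}],\qquad -A\preceq\nabla^2p\preceq A .
$$

Regarding $M_r$ as a $d\times d^{r-1}$ matrix, define

$$
\Gamma=\langle\nabla^2p,\,M_rM_r^\top\rangle .
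$$

By Lemma 8, $|\Gamma|\le Ca^2$.

**Lemma 12.** For an incomplete feature of type $r$ and small $\eta$, there are numbers $c_k\asymp h_k^{r+1}$ such that

$$
\mathbb Ep(t_N,Y_{t_N})-\mathbb Ep(t_N,\hat Y_N)=\frac12\sum_kc_k\,\mathbb E\Gamma(t_k,Y_{t_k})+O\big(\eta^r(\sqrt\eta+1/d)\big).
$$

*Proof. Step 1: the covariance of the residual.* We claim that

$$
\langle\nabla^2p,\operatorname{Cov}R^\circ\rangle=c_k\Gamma+O(h^{r+1}\bar a^2/d). \tag{7}
$$

For $r=2$, independence of the coordinates gives $\operatorname{Cov}R^\circ=c'I+2c''A+c_kA^2$. By (2),

$$
c'=O(h^3/d^2),\qquad c''=O(h^3/d),\qquad c_k=h^3\big(\tfrac1{12}+O(\Delta_k)\big).
$$

Since $|\operatorname{tr}\nabla^2p|\le1$ and $|\langle\nabla^2p,A\rangle|\le a^2$, (7) follows.

For $r=3$, the variables $Q_{jl}^\perp$ with $j\le l$ are uncorrelated. Indeed, the diagonal ones are independent and centred, and an off-diagonal one has mean zero when either of its two coordinates is integrated out. Thus

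$$
\operatorname{Cov}R^\circ=c_kM_3M_3^\top+O(h^4)\sum_jT_{\cdot jj}T_{\cdot jj}^\top,\qquad c_k=\tfrac12\mathbb E(Q_{12}^\perp)^2 .
$$

Each coordinate of $\tilde x=x-m$ is at most $2/\sqrt d$ in absolute value, so

$$
\sum_j|T_{\cdot jj}|^2=\iint\langle\tilde x,\tilde x'\rangle\sum_j\tilde x_j^2(\tilde x_j')^2\,d\pi\,d\pi\le16a/d .
$$

With $\|\nabla^2p\|_{\rm op}\le a$, this gives (7).

It remains to check that $c_k\asymp h^4$. By (2), $Q_{12}=h^2(\langle w^1,w^2\rangle+O(\Delta_k))$, with inner product in $L^2[0,1]$. Split each $w^j$ into its conditional mean and its residual $w^{j\perp}$. The three resulting terms of $\langle w^1,w^2\rangle^\perp$ are orthogonal. Its variance is therefore at least

$$
\mathbb E\langle w^{1\perp},w^{2\perp}\rangle^2=|\operatorname{Cov}w^{1\perp}|^2 .
$$

This is positive because the feature is incomplete. Hence $c_k\asymp h^4$ for small $\eta$.

*Step 2: the local bias.* The third derivative of $p$ is bounded as a trilinear form. Also, $\nabla^2p$ is a polynomial in posterior averages of bounded tensors, and by (1) each average moves by $O(\sqrt h)$ during a step. Thus

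$$
\|\nabla^2p(t_{k+1},\Psi_\lambda)-\nabla^2p(t_k,y)\|_{\rm op}=O(\sqrt h).
$$

Now (3), Lemma 9 and (7) give

$$
(K_k-\hat K_k)p(t_{k+1},\cdot)=\tfrac12c_k\Gamma(t_k,\cdot)+O\big(h_k^{r+1}\bar a^2(\sqrt\eta+1/d)\big).
$$

By (S2), $p(t,Y_t)$ is a martingale. So (5) with $f=p(t_N,\cdot)$ has $f_k=p(t_k,\cdot)$. Together with Lemma 11, this proves the stated formula with $\hat Y_k$ in place of $Y_{t_k}$ on the right.

*Step 3: from the student to the teacher.* Put $\psi_N=0$ and $\psi_k=c_k\Gamma(t_k,\cdot)+K_k\psi_{k+1}$. Lemma 11 for the teacher gives $\sup|\psi_k|\le C\eta^r$. Telescoping along the student gives

$$
\sum_kc_k\big[\mathbb E\Gamma(t_k,Y_{t_k})-\mathbb E\Gamma(t_k,\hat Y_k)\big]=\sum_k\mathbb E\,(K_k-\hat K_k)\psi_{k+1}(\hat Y_k).
$$

By Lemmas 10(b) and 11, the right side is $O(\eta^{2r-1})=O(\eta^{r+1})$. $\square$

### C.2 The Hard Distribution

Let $i$ range over the integers in $[e^{\sqrt d},e^d]$, and let $\omega_i\propto1/i$ be probability weights. Their normalising constant is $(1+o(1))d$, so $\omega_i\le e^{-\sqrt d}$ for large $d$. Let $\nu$ be uniform on $\{-1,1\}^d$. For points $x_i$ of the cube, set

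$$
\mu^{(d)}=\tfrac12\nu+\tfrac12\sum_i\omega_i\delta_{x_i}.
$$

Let $J$ be the mixture label, with $J=0$ for $\nu$, and let $\chi=\mathbf 1\{J\ne0\}$. Sums over $i$ and $j$ below run over codebook indices only.

**Lemma 13.** For all large $d$, the points $x_i$ can be chosen so that $\mathbb E\Gamma(t,Y_t)\ge c/d$ for every $t\in[t_0,t_N]$.

*Proof.* Draw the $x_i$ independently from $\nu$. In Steps 1–4, expectations include this draw.

The ratio $\theta=t/d$ ranges over a fixed compact interval in $(0,\infty)$, and all estimates are uniform on it. The rescaled observation is $U=Y_t/\sqrt d=\theta X_0+\sqrt\theta Z$. Put

$$
\ell(x)=\prod_{l=1}^d(1+x^{(l)}\tanh U_l).
$$

The measure $\ell\nu$ is a product probability measure with mean $\tanh U$. The posterior probabilities of the labels are

$$
p_0=\Big(1+\sum_j\omega_j\ell(x_j)\Big)^{-1},\qquad p_i=\omega_i\ell(x_i)\,p_0 .
$$

Let $*$ be a codebook index with the largest $p_i$. Define

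$$
q=\sum_ip_i^2(1-p_i)^2,\qquad \rho^2=\sum_{i\ne*}p_i^2 .
$$

Since $p_i\le\frac12$ for $i\ne*$, we have $\rho^2\le4q$.

*Step 1: overlaps.* Let $(J^n,X_0^n)$, $n=1,2,3$, be conditionally independent posterior samples. Put $\sigma=\mathbb E(1-\tanh(\theta+\sqrt\theta Z_1))^2\in[c,1]$, and define

$$
\kappa=\tfrac1d\langle X_0^1-\tanh U,\,X_0^2-\tanh U\rangle,\qquad
\mathsf e^2=\mathbb E_{\pi\otimes\pi}\big(\kappa-\sigma\mathbf 1\{J^1=J^2\ne0\}\big)^2 .
$$

We claim that

$$
\mathbb E\,\mathsf e^8\le Cd^{-4}. \tag{8}
$$

By Bayes' rule, the first sample may be taken to be the one that generated $U$. After averaging over the codebook, $X_0^1$ is uniform on the cube.

On $\{J^1=J^2\ne0\}$, the variable $\kappa$ equals $|X_0^1-\tanh U|^2/d$. This is an average of $d$ independent bounded variables with mean $\sigma$.

On the complementary event, the conditional law of $X_0^2$ is dominated by $\ell\nu+\sum_{j\ne J^1}\omega_j\ell(x_j)\delta_{x_j}$. The points $x_j$ with $j\ne J^1$ remain uniform given $(J^1,X_0^1,U)$, so this measure averages to at most $2\ell\nu$. Under $\ell\nu$, the variable $\kappa$ is an average of independent bounded centred variables.

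Hoeffding's inequality in both cases, followed by Jensen's inequality, gives (8).

*Step 2: reduction to one codeword.* With $k_{nn'}=\langle X^n-m,X^{n'}-m\rangle$, we have

$$
\Gamma=\mathbb E_{\pi^{\otimes3}}\big[(\chi^1-p)\,k_{12}k_{13}k_{23}^{r-1}\big]. \tag{9}
$$

Let $b=\mathbf 1\{J=*\}-p_*$. Centring a kernel in both variables is an orthogonal projection in $L^2(\pi\otimes\pi)$. It sends $\kappa$ to $k_{12}$, and it sends $\mathbf 1\{J^1=J^2=*\}$ to $b\otimes b$. Therefore

$$
\|k-\sigma b\otimes b\|_2\le\mathsf e+\rho,\qquad\|b\otimes b\|_2=p_*(1-p_*)\le\sqrt q .
$$

All these kernels are bounded, and Cauchy–Schwarz gives $\mathbb E|f_{12}g_{13}h_{23}|\le\|f\|_2\|g\|_2\|h\|_2$ for any three kernels. Replacing $k$ with $\sigma b\otimes b$ in (9) thus costs at most

$$
C(\mathsf e+\rho)(\mathsf e+\rho+\sqrt q)^2\le C(\mathsf e^3+\mathsf eq+\rho q).
$$

After the replacement, (9) becomes $\sigma^{r+1}\,\mathbb E_\pi[(\chi-p)b^2]\,(\mathbb E_\pi b^r)^2$. Direct calculation gives

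$$
\mathbb E_\pi[(\chi-p)b^2]=p_0p_*(1-2p_*),\qquad\mathbb E_\pi b^r=p_*(1-p_*)(1-2p_*)^{r-2}.
$$

Adding the corresponding terms for $i\ne*$ costs at most $\rho^3\le4\rho q$. With $F_r(P)=P^2(1-P)^3(1-2P)^{2r-3}$, we obtain

$$
\Big|\Gamma-\sigma^{r+1}\sum_ip_iF_r(p_i)\frac{p_0}{1-p_i}\Big|\le C(\mathsf e^3+\mathsf eq+\rho q). \tag{10}
$$

*Step 3: summing over the weights.* For a polynomial $F$ with $F(0)=F(1)=0$, let

$$
\mathcal S_F(z)=\sum_i\omega_iF\Big(\frac{\omega_iz}{1+\omega_iz}\Big).
$$

The function $v\mapsto F(1/(1+e^{-v}))$ and its derivative are $O(e^{-|v|})$. Up to a factor $1+o(1)$, the quantity $d\,\mathcal S_F(z)$ is a Riemann sum for this function in the variable $v=\log(\omega_iz)$, with mesh at most $e^{-\sqrt d}$. Hence

$$
\sup_{z>0}|\mathcal S_F(z)|\le\frac{C_F}d,\qquad d\,\mathcal S_F(z)\longrightarrow\int_0^1\frac{F(P)}{P(1-P)}\,dP, \tag{11}
$$

where the limit is uniform for $d^{-1}\log z$ in compact subsets of $(0,1)$. For $F=F_r$, symmetrising under $P\mapsto1-P$ turns the integral into

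$$
\frac12\int_0^1P(1-P)(1-2P)^{2r-2}\,dP=\begin{cases}1/60,&r=2,\\ 1/140,&r=3.\end{cases}
$$

*Step 4: the average over codebooks.* For uniformly bounded functions $\Theta_i$ of $U$ and the codebook,

$$
\sum_i\mathbb E[p_i\Theta_i]=\frac12\sum_i\omega_i\,\mathbb E[\Theta_i\mid J=i].
$$

We realise all these conditional laws on one space. Draw $x$ and all $x_j'$ independently from $\nu$, and let $U=\theta x+\sqrt\theta Z$. Given $J=i$, the codebook is $(x_j')$ with $x_i'$ replaced by $x$. Set

$$
S=1+\sum_j\omega_j\ell(x_j'),\qquad S_i=S-\omega_i\ell(x_i').
$$

Then $S\ge S_i\ge1$, $\mathbb ES=2$ and $\mathbb E|S-S_i|=\omega_i$. Given $J=i$,

$$
p_i=\frac{\omega_i\ell(x)}{S_i+\omega_i\ell(x)},\qquad\frac{p_0}{1-p_i}=\frac1{S_i}.
$$

Both expressions are $1$-Lipschitz in $S_i\ge1$. In each calculation below, replacing $S_i$ with $S$ therefore costs $O(e^{-\sqrt d})$.

For the main term, this gives

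$$
\mathbb E\sum_ip_iF_r(p_i)\frac{p_0}{1-p_i}=\tfrac12\mathbb E\big[S^{-1}\mathcal S_{F_r}(\ell(x)/S)\big]+O(e^{-\sqrt d}).
$$

By the law of large numbers and $\mathbb ES=2$, the variable $d^{-1}\log(\ell(x)/S)$ converges in probability to $\mathbb E\log(1+\tanh(\theta+\sqrt\theta Z_1))$. This is the mutual information between one sign and its observation, so it lies in $[c,\log2]\subset(0,1)$. Jensen's inequality gives $\mathbb ES^{-1}\ge\frac12$. By (11),

$$
\mathbb E\sum_ip_iF_r(p_i)\frac{p_0}{1-p_i}\ge\frac{1-o(1)}{560\,d}. \tag{12}
$$

We now bound the errors in (10). The same calculation with $F(P)=P(1-P)^2$ gives $\mathbb Eq\le C/d$. By (8),

$$
\mathbb E\,\mathsf e^3\le Cd^{-3/2},\qquad\mathbb E[\mathsf eq]\le d^{-1/4}\mathbb Eq+C\,\mathbb P(\mathsf e>d^{-1/4})\le Cd^{-5/4}.
$$

Given $J=i$, we have

$$
\rho^2\le\sum_{j\ne i}p_j^2\le\tilde\rho^2:=\sum_j\min\{1,\omega_j\ell(x_j')\}^2 .
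$$

Since $\rho\le1$ and $\tilde\rho$ does not depend on $i$, (11) gives $\mathbb E[\rho q]\le(C/d)\,\mathbb E\tilde\rho+O(e^{-\sqrt d})$. Given $U$, the law of $x$ is $\ell\nu$. Changing measure and using $\min\{z,1/z\}\le4z/(1+z)^2$, we get

$$
\mathbb E\tilde\rho^2=\mathbb E\sum_j\omega_j\min\Big\{\omega_j\ell(x),\frac1{\omega_j\ell(x)}\Big\}\le4\,\mathbb E\,\mathcal S_{P(1-P)}(\ell(x))\le\frac Cd .
$$

Thus $\mathbb E[\rho q]\le Cd^{-3/2}$. Combining these bounds with (10) and (12) shows that $\mathbb E\Gamma\ge c/d$ for large $d$.

*Step 5: one codebook for all times.* Let $\gamma(\theta)$ be the expectation of $\Gamma$ given the codebook. Represent each centring in (9) by a fresh posterior sample. Then $\gamma(\theta)$ is the expectation of a fixed function, bounded by an absolute constant, of at most twelve conditionally independent copies of $(\chi,X)$.

If two joint laws of $(\chi,X,U)$ are $\epsilon$-close in total variation, their $U$-marginals are $\epsilon$-close and their posteriors are $2\epsilon$-close on average. The laws of twelve copies are then $25\epsilon$-close. It follows that changing $x_i$ changes $\gamma(\theta)$ by at most $C\omega_i$, and that $\gamma$ is $C\sqrt d$-Lipschitz in $\theta$.

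By the Efron–Stein inequality, $\operatorname{Var}\gamma(\theta)\le C\sum_i\omega_i^2\le Ce^{-\sqrt d}$. Chebyshev's inequality and a union bound over a grid of spacing $d^{-3}$ give a codebook with $\sup_\theta|\gamma-\mathbb E\gamma|\le d^{-2}$. $\square$

### C.3 Completion of the Proof

Apply Lemmas 12 and 13 to $\mu^{(n)}$ in dimension $n$. The interval $[t_0,t_N]$ does not depend on the partition, so neither does the codebook. For a $\Lambda$-regular partition, $\eta\le Cn/N$. By Jensen's inequality,

$$
\sum_kh_k^{r+1}\ge\frac{(t_N-t_0)^{r+1}}{N^r}\ge\frac{c\,n^{r+1}}{N^r}.
$$

There are therefore constants $c_1>0$, $c_2\in(0,1]$ and $n_1$ such that, whenever $n_1\le n\le c_2N$,

$$
\mathbb Ep(t_N,Y_{t_N})-\mathbb Ep(t_N,\hat Y_N)\ge\Big(\frac nN\Big)^r\Big(c-C\sqrt{\frac nN}-\frac Cn\Big)\ge c_1\Big(\frac nN\Big)^r. \tag{13}
$$

Given $d,N\ge n_0$, take $n=\min\{d,\lfloor c_2N\rfloor\}$. For large $n_0$, we have $n\ge n_1$ and $n/N\ge\frac{c_2}2\min\{1,d/N\}$. Let $\mu$ be the product of $\lfloor d/n\rfloor$ copies of $\mu^{(n)}$, with any remaining coordinates equal to $1$.

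The score, the initial law and the features all factorise over the blocks. Under both the teacher and the student, the blocks are therefore independent copies of the $n$-dimensional model.

Since $p$ takes values in $[0,1]$, applying (13) to one block gives the first bound of Theorem 5.

For the second bound, suppose that $d\ge N$. Then the gap in (13) is at least a constant $c_3>0$, and there are at least $d/(2N)$ blocks. Average $p$ over the blocks and compare this average with the midpoint of its two means. By Hoeffding's inequality, this test errs with probability at most $\exp(-c_3^2d/(4N))$ under either law. Hence $\mathcal E(\mu,D_c)\ge1-2e^{-cd/N}$. For $d<N$, this bound is trivial once $c\le\log2$. $\square$
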